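# The Price of Learnable Scaling: Exponential Instability of Random UNets via Worst-Case Channel-wise Skip Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

ScaleLong stabilizes diffusion UNets by rescaling their $N$ long skip connections. Its theory treats one scalar per connection, whereas its learnable method uses one coefficient in $(0,1)$ per channel. We show that this difference is worth an exponential factor. We study the fully connected ReLU UNet at a norm-preserving Gaussian initialization and measure its *noise gain*, the mean squared singular value of the Jacobian with the coefficients held fixed. Width tends to infinity before depth.

Scalar coefficients in $[0,1]$ give gain at most $N+1$, even when chosen after seeing the weights and the input. For channel-wise coefficients chosen in the same way, and two-layer blocks, the largest gain is $2^{(1+o(1))N}$. This sharp rate is unchanged if all coefficients are capped by an arbitrarily small constant. Exponential growth also occurs for coefficients that depend only on the weights, while every block output keeps the norm of the input. Finally, geometrically decaying caps make the worst-case gain bounded in depth, and we determine the order of its logarithm as the decay rate tends to one.

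## 1 Introduction

The denoiser of a diffusion model is usually a UNet, whose long skip connections (LSCs) carry encoder features to the decoder. Huang, Zhou, Yan and Lin [1] related its stability to the scalars $\kappa_i$ that multiply the LSCs. Their bounds on features and gradients scale with $\sum_i\kappa_i^2$, and their robustness bound is exponential in the number $N$ of LSCs. They proposed two remedies. Constant scaling (CS) takes $\kappa_i=\kappa^{i-1}$. Learnable scaling (LS) lets a small network output a sigmoid coefficient for every channel of every LSC. We call these channel-wise coefficients *gates*.

**Motivation.** The theorems of [1] are stated for scalars, so they do not cover LS. An extension looks plausible, because a gate in $(0,1)$ can only weaken a skip signal. One might also hope to remove the exponential from the robustness bound at initialization. We ask whether either improvement is possible for LS, and how unstable the gates alone can make a random UNet.

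**Contribution.** We answer these questions at a norm-preserving Gaussian initialization, in terms of the noise gain $\mathcal R$ of Eq. (2). Unless stated otherwise, the input is fixed and the width $m$ tends to infinity first.

Our main result is a sharp exponential rate. Scalars in $[0,1]$ give $\mathcal R\le N+1$ however they are chosen, and so do gates shared within $o(m)$ fixed groups of channels. For two-layer blocks, arbitrary gates give $\mathcal R\le3\cdot2^N$ (Proposition 3.1). We match this rate: for any $\delta,\varepsilon\in(0,1)$, some gates in $[0,\delta]$, depending on the weights and the input, give
$$\mathcal R\ge c_{\varepsilon,\delta}\,(2-\varepsilon)^N$$
(Theorem 3.2). The squared gradient of the denoising loss, relative to the loss, grows at least as fast. This lower bound already holds for $m\ge C_{\varepsilon,\delta}\log N$. Thus neither improvement is possible.

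Second, the gates need not know the input. Given caps $\kappa_i$, we construct gates from the weights alone such that every fixed input has gain at least $\exp(c\sum_i\kappa_i)$, while all block outputs have asymptotically the norm of the input (Theorem 3.3).

Third, using CS as a cap on LS gives a gain bounded in depth, for every $\kappa<1$ and all gates under the cap (Theorem 4.1). With $L=1/\log(1/\kappa)$, the logarithm of the worst gain in a deep network has order $L\log L$ as $\kappa\to1$ (Corollary 4.2).

## 2 Preliminaries and other related works

**Notation.** For $v,w\in\mathbb R^m$, let $\langle v,w\rangle=v^{\mathsf T}w/m$ and $|v|=\|v\|_2/\sqrt m$. We write $v(j)$ for a coordinate, $\odot$ for the coordinatewise product, and $p(v)$ for the fraction of positive coordinates. The ReLU is $\phi$. The symbol $o_P(1)$ denotes convergence to zero in probability as $m\to\infty$, with the other parameters fixed.

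**Gated UNet.** Fix $l\ge2$. Each block $a_i$, $b_i$ ($1\le i\le N$) and the middle block $f_N$ has the form
$$v\mapsto W_l\,\phi(W_{l-1}\cdots\phi(W_1v)).$$
All matrices are $m\times m$ with independent entries. The entries of $W_1,\dots,W_{l-1}$ are $\mathcal N(0,2/m)$, and those of $W_l$ are $\mathcal N(0,1/m)$. In [1], $W_l$ also has variance $2/m$. That choice doubles the squared norm in every block and causes exponential growth even without LSCs, so we use the norm-preserving version throughout.

With gates $g_i\in\mathbb R^m$, the network computes
$$u_0=x,\quad u_i=a_i(u_{i-1}),\quad h_N=f_N(u_N),\quad y_i=h_i+g_i\odot u_i,\quad h_{i-1}=b_i(y_i),\tag{1}$$
and outputs $h_0$. Given caps $\kappa_i\in(0,1]$, the gates are *admissible* if $g_i\in[0,\kappa_i]^m$ for all $i$. The scalar architecture of [1] is $g_i=\kappa_i\mathbf 1$.

**Stability measures.** A *fixed input* is a nonzero $x$ independent of the weights, such as a noisy training sample. The denoising loss for a fixed target $\xi_0$ is $\ell=\|h_0-\xi_0\|_2^2$. Let $J=\partial h_0/\partial x$, with the gates held constant and $\phi'(0)=0$. Define
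$$\mathcal R(g,x)=\frac{\|J\|_F^2}{m},\qquad \mathcal R^*(x)=\sup_{g\text{ admissible}}\mathcal R(g,x).\tag{2}$$
The gain $\mathcal R$ is the factor by which the energy of infinitesimal Gaussian input noise is multiplied. Since $\mathcal R\le\|J\|_{\rm op}^2$, our lower bounds also apply to worst-case perturbations.

**Other related works.** Chen et al. [2] also analyze LSCs, using a scalar mixing weight. Mean-field theory [3] shows that a ReLU layer with active fraction $p$ multiplies the gain by $2p$. Proposition 3.1 makes this rule uniform over weight-dependent gates. For very wide, scalar-output, zero-bias random ReLU networks, the Lipschitz constant grows only as the square root of the logarithm of depth [4].

Exponential growth is known in the presence of batch normalization, for random weights [5] and for suitably chosen orthogonal weights [6]. These are the closest lower bounds that we know. Here there is no normalization, the weights are random, and only the attenuation of the skips is chosen. Tuning per-channel parameters of a random network has been studied for its expressive power [7, 8].

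Our main construction uses the fact that a sign-constrained perceptron stores one random pattern per weight [9], half of Cover's capacity [10]. We access it through Gordon's comparison method [11, 12], which Stojnic [13] applied to perceptrons.

## 3 Stability Analysis of Learnable Scaling

We first identify what the gain depends on, and then give two constructions. All proofs are in the Appendix.

### 3.1 The gain is determined by active fractions

For a block $a$ with preactivations $z_1,\dots,z_{l-1}$, set $\pi(a)=\prod_k2p(z_k)$. Let $\Pi_j=\prod_{i\le j}\pi(a_i)\pi(b_i)$.

**Proposition 3.1.** *Uniformly over all inputs and all gates in $[0,1]^m$,*
$$\mathcal R(g,x)=\pi(f_N)\Pi_N+\sum_{j=1}^N|g_j|^2\,\Pi_j+o_P(1).\tag{3}$$
*For a fixed input, the following hold.*

*(a) $\mathcal R^*(x)\le3\cdot2^{(l-1)N}+o_P(1)$.*

*(b) Fix a partition of the channels into $o(m)$ groups. Uniformly over gates that are constant on each group, $\mathcal R(g,x)=1+\sum_j|g_j|^2+o_P(1)$.*

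By (b), the sum-of-squares law survives any method of learning scalar coefficients in $[0,1]$. To break it, gates must change the fraction of active neurons in the decoder.

### 3.2 The sharp exponential rate

**Theorem 3.2.** *Let $\varepsilon\in(0,1)$, $\delta\in(0,1]$ and $1\le n\le N$, and suppose $\kappa_1,\dots,\kappa_n\ge\delta$. Put*
$$\Lambda=2^{-n_0}(2-\varepsilon)^n,\qquad n_0=C_\varepsilon\,\delta^{-1}\log(2/\delta),$$
*where $C_\varepsilon$ is a sufficiently large constant depending only on $\varepsilon$. For a fixed input and target, with probability at least $1-CNe^{-cm}$, there are admissible gates for which no preactivation is zero and*
$$|h_i|<2|u_i|\quad(0\le i\le N),\qquad \mathcal R(g,x)\ge\Lambda,\qquad \big\|\nabla_{W_1^{b_N}}\ell\big\|_F^2\ge\Lambda\,\ell\,\|x\|_2^2 .$$
*The constants $C,c>0$ depend only on $l,\varepsilon,\delta$ and $N-n$.*

Take $l=2$, $n=N$ and $\kappa_i\equiv\delta$. With Proposition 3.1(a), we obtain, with probability tending to one as $m\to\infty$,
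$$2^{-n_0}(2-\varepsilon)^N\le\mathcal R^*(x)\le4\cdot2^N .$$
The growth rate is therefore exactly $2$ for every constant cap, including the common choice $1/\sqrt2$. For comparison, the scalar bound [1, Theorem 3.3] on the same squared gradient is $\mathcal O(\kappa_N^2\ell\|x\|_2^2)$ plus a small constant.

The reason is that nonnegative gates confine the skip signal to an orthant, and the next matrix is square. Choosing the signs of the next preactivations is thus a sign-constrained perceptron problem exactly at capacity. Once the decoder signal is small compared with the skip, the gates can activate almost all neurons, at the cost of enlarging the signal by a constant factor. They can also shrink the signal by an *arbitrary* constant factor while keeping an *absolute* fraction of neurons active. One step of the second kind pays for arbitrarily many steps of the first.

The module used by LS can produce such gates. In our model it has the form $g_i=\sigma(U\phi(Vu_i))$, with $\sigma$ the sigmoid. Suppose its hidden width and $m$ are at least $N$. The $u_i$ are almost surely linearly independent when nonzero, so we can arrange $Vu_i=e_i$ and $Ue_i=\sigma^{-1}(g_i)$, after moving zero gates slightly above zero. The features and decoder gradients are then those of Eq. (1).

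### 3.3 Instability without knowledge of the input

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. For any $l$, $N$ and caps $\kappa_i$, there is a randomized rule that selects admissible gates from the weights alone, such that for every fixed input*
$$\frac{|u_i|}{|x|},\ \frac{|h_i|}{|x|}=1+o_P(1)\quad(0\le i\le N),\qquad \mathcal R(g,x)\ge\exp\Big(c\sum_{i=1}^N\kappa_i\Big)-o_P(1).$$

The input may be any deterministic sequence indexed by $m$. By Fubini's theorem, one set of gates therefore works for all but a vanishing fraction of any distribution of nonzero inputs. These gates are constant vectors, so an output bias in the gating module suffices to approximate them.

The construction makes each skip do two jobs. It adds a positive bias to the next layer, which activates more than half of the neurons. It also cancels part of the feature common to all inputs, much as batch centering does in [5], which keeps the norm unchanged.

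## 4 A Theory-inspired Cap for Learnable Scaling

Theorem 3.3 shows that caps must be summable to guarantee a gain bounded in depth. A stronger summability condition is sufficient.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $(\kappa_i)_{i\ge1}$ be caps, let $s_i=\sum_{j\ge i}\kappa_j$, and suppose that an integer $k\ge0$ satisfies $\sum_{i>k}\sqrt{s_i}\le c_0/l$. Then for every $N$ and every fixed input,*
$$\mathcal R^*(x)\le6\cdot2^{(l-1)k}+o_P(1).$$

Thus caps $i^{-\alpha}$ give a gain bounded in depth when $\alpha>3$, and fail to do so when $\alpha\le1$. Every geometric cap works. This suggests multiplying the $i$-th LS gate by $\kappa^{i-1}$, a rule for which our two bounds have matching exponents up to a constant factor.

**Corollary 4.2.** *Let $\kappa_i=\kappa^{i-1}$ and $L=1/\log(1/\kappa)$. Fix $l$ and $\varepsilon\in(0,1)$. If $\kappa<1$ is sufficiently close to $1$ and $N\ge L\log L$, then for a fixed input, with probability tending to one as $m\to\infty$,*
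$$(1-\varepsilon)\,L\log L\ \le\ \log_2\mathcal R^*(x)\ \le\ (3+\varepsilon)(l-1)\,L\log L .$$

Scalar CS with the same $\kappa$ has gain only $\mathcal O(L)$, by Proposition 3.1(b).

## 5 Discussion

**Relationship between LS and CS.** The coefficients learned by LS in [1] follow a decaying curve that resembles CS. Our results separate two consequences of decay. For scalars, it reduces a gain that is at most linear in $N$. For gates, it can reduce the worst-case gain from exponential to bounded.

**Limitations.** Our results concern worst-case gates at initialization in the model (1). We do not claim that training finds these gates, and we report no experiments. The constants are not optimized and do not predict behavior at practical depths. The exact rate is proved only for $l=2$ and large width; for larger $l$ we place it between $2$ and $2^{l-1}$. The upper bounds concern $\mathcal R$, so they do not control the operator norm or the derivative of an input-dependent gating module. Caps $i^{-\alpha}$ with $1<\alpha\le3$ remain open.

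**Conclusion.** The sum-of-squares theory of skip scaling does not extend to arbitrary bounded channel-wise coefficients. A constant cap leaves the exponential growth intact, while a geometric cap removes it.

## Appendix A. The proofs

Section A.1 collects standard tools. Sections A.2–A.6 prove the results in the order stated. By positive homogeneity we assume $|x|=1$. Bounds of the form $1-Ce^{-cm}$ need only be proved for large $m$.

### A.1 Preliminaries

**(F1) Gaussian concentration.** A $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$. It deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2K^2}$.

**(F2) One random layer.** A layer is a map $v\mapsto\phi(W_kv)$ with $k<l$, or $v\mapsto W_lv$. Call it *free* if its input is independent of its matrix. For each $\rho>0$, the following hold with probability $1-Ce^{-cm}$:

- A weight matrix has operator norm at most $3$.
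- If its variance is $2/m$, every row has squared Euclidean norm at least $2e^{-\rho}$.
- A free layer with nonzero input multiplies the norm by a factor in $(e^{-\rho},e^\rho)$. If it is a ReLU layer, then $2p(z)\in(e^{-\rho},e^\rho)$ and its preactivation $z$ has no zero coordinate.

**(F3) Convex Gaussian min–max theorem [11, 12].** Let $\mathcal Y,\mathcal W\subset\mathbb R^m$ be compact and convex, and let $\psi$ be continuous and convex–concave. Let the matrix $G$ and the vectors $\xi,\zeta$ have independent standard Gaussian entries. Then
$$\mathbb P\Big(\min_{y\in\mathcal Y}\max_{w\in\mathcal W}\,[w^{\mathsf T}Gy+\psi(y,w)]>t\Big)\le2\,\mathbb P\Big(\min_{y\in\mathcal Y}\max_{w\in\mathcal W}\,[\|y\|_2\,\xi^{\mathsf T}w+\|w\|_2\,\zeta^{\mathsf T}y+\psi(y,w)]\ge t\Big).$$

**(F4) Vapnik–Chervonenkis inequality [14, Chapters 12–13].** Let $E$ be a fixed subspace of dimension at most $d\le m$, and let $W$ be a weight matrix. The probability that $p(Wy)<1/4$ for some nonzero $y\in E$ is at most $8(em/d)^de^{-m/512}$.

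**(F5) Contraction [15].** For independent uniform signs $\sigma_j$, $1$-Lipschitz functions $\psi_j$, and bounded functions $F,z_j$,
$$\mathbb E\sup_t\Big[F(t)+\sum_j\sigma_j\psi_j(z_j(t))\Big]\le\mathbb E\sup_t\Big[F(t)+\sum_j\sigma_jz_j(t)\Big].$$
This follows one sign at a time from
$$\sup(F+\psi(z))+\sup(F-\psi(z))\le\sup_{t,t'}\big[F(t)+F(t')+|z(t)-z(t')|\big]=\sup(F+z)+\sup(F-z).$$

### A.2 The proof of Proposition 3.1

Constants in this section depend on $N$ and $l$. Let $A_i,B_i,F$ be the Jacobians of $a_i,b_i,f_N$, and let $G_i=\operatorname{diag}(g_i)$. Then
$$J=B_1\cdots B_NFA_N\cdots A_1+\sum_{j=1}^NB_1\cdots B_jG_jA_j\cdots A_1.\tag{4}$$
Each block Jacobian has the form $W_lD_{l-1}W_{l-1}\cdots D_1W_1$, with diagonal $0/1$ masks $D_k$.

First replace the masks and gates by arbitrary deterministic ones, and compute $\pi$ from these masks. Distinct terms of (4) are uncorrelated, because the longer one is linear in a centered matrix absent from the shorter one. If $W$ has variance $s/m$, then
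$$\mathbb E\|XWY\|_F^2=\frac sm\|X\|_F^2\|Y\|_F^2$$
for deterministic $X,Y$. Repeated use shows that $\mathbb E\|J\|_F^2/m$ equals the main term of (3).

Project each weight matrix, in Frobenius distance, onto the convex set $\{\|W\|_{\rm op}\le3\}$. The projection is $1$-Lipschitz, and it changes nothing with probability $1-Ce^{-cm}$. By Cauchy–Schwarz, it changes $\mathbb E\|J\|_F^2/m$ by $o(1)$, uniformly in masks and gates.

After projection, $\|J\|_F/\sqrt m$ is bounded by $C$ and is $C/m$-Lipschitz in the underlying standard Gaussian entries. By (F1), $\|J\|_F^2/m$ deviates from its mean by more than $\eta$ with probability at most $2e^{-c\eta^2m^2}$. There are only $e^{\mathcal O(m)}$ choices of masks and of gates on a grid of mesh $\eta$. For fixed masks, both $\|J\|_F^2/m$ and the main term are $C$-Lipschitz in the gates in the supremum norm. A union bound proves (3) for all masks and gates at once, including the masks that actually occur.

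For a fixed input, (F2) gives $\pi(a_i),\pi(f_N)=1+o_P(1)$, and these do not depend on the gates. Since $\pi(b_i)\le2^{l-1}$, summing a geometric series proves (a).

For (b), first fix deterministic gates. Given the preceding layers, $h_i$ is a centered isotropic Gaussian vector, so $\langle h_i,g_i\odot u_i\rangle$ concentrates at zero. With probability $1-Ce^{-c_\eta m}$, every layer input therefore has norm at least $1/2$, and every preactivation has at least $(1/2-\eta)m$ coordinates above $\eta$ and at least that many below $-\eta$.

This holds simultaneously on a grid of grouped gates of mesh $\eta^2/C$, because the grid has $e^{o(m)}$ points. Moving to the nearest grid point changes each preactivation by at most $\eta^2$ in the norm $|\cdot|$. At most $\eta^2m$ coordinates then change by more than $\eta$. Hence all active fractions are within $\eta+\eta^2$ of $1/2$, and (3) gives (b). ∎

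### A.3 The proof of Theorem 3.2

Call $u$ *$\nu$-regular* if it has no zero coordinate and
$$\frac1m\sum_j|u(j)|\ge\frac34|u|,\qquad \#\{j:|u(j)|\le\nu|u|\}\le\nu m.$$
Since $3/4<\sqrt{2/\pi}<1$, a nondegenerate centered isotropic Gaussian vector is $\nu$-regular with probability $1-Ce^{-cm}$.

In the next two lemmas, $u$ is a deterministic $\nu$-regular vector, $h$ is uniform on a sphere of positive radius centered at zero, and $W$ is an independent matrix with $\mathcal N(0,2/m)$ entries. In their proofs we rescale so that $|h|=1$. We also flip the signs of coordinates, and of the corresponding columns of $W$, so that $u>0$.

**Lemma A.1.** *Fix $R,\omega>0$, $\theta\in(0,1]$ and $\mu\ge0$. Let $S$ be the set of the first $\lceil\theta m\rceil$ indices. For every sufficiently small $\nu$ there is $\tau>0$, independent of $\delta$, with the following property. If $|h|\le\tau\delta|u|$, then with probability $1-Ce^{-cm}$ some $v=g\odot u$ with $g\in[0,\delta]^m$ satisfies $|v|\le R|h|$ and*
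$$\big|\mathbf 1_S\odot\phi\big(W(h+v)+\mu|h|\mathbf 1\big)\big|\le\Big[\phi\big(\sqrt{\theta(1+R^2)}+\mu-R\big)+\omega\Big]|h|.$$

*Proof.* Define the compact convex sets
$$\mathcal Y=\{h+v:0\le v\le\delta u,\ |v|\le R\},\qquad \mathcal W=\{w\ge0:\operatorname{supp}w\subset S,\ |w|\le1\}.$$
The least value of the left side is $\min_{\mathcal Y}\max_{\mathcal W}\langle w,Wy+\mu\mathbf 1\rangle$. Apply (F3) conditionally on $h$. The auxiliary objective is
$$\sqrt2\,|y|\langle\xi,w\rangle+\sqrt2\,|w|\langle\zeta,y\rangle+\mu\langle\mathbf 1,w\rangle .$$
Its maximum over $\mathcal W$ is at most
$$\phi\big(\sqrt2\,|y|\,|\mathbf 1_S\odot\phi(\xi)|+\mu+\sqrt2\langle\zeta,y\rangle\big).\tag{5}$$
We evaluate this at $y=h+v$, where
$$v(j)=\sqrt2R\,\min\{\phi(-\zeta(j)),M\}\cdot\mathbb 1\{u(j)>\nu|u|\}.$$
If $\tau\le\nu/(\sqrt2RM)$, then $0\le v\le\delta u$. For a standard Gaussian $Z$, we have $\mathbb E|v|^2\le2R^2\,\mathbb E\min\{\phi(Z),M\}^2<R^2$. So $y\in\mathcal Y$ with probability $1-Ce^{-cm}$. Moreover,
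$$\mathbb E\sqrt2\langle\zeta,v\rangle\le-2R(1-\nu)\,\mathbb E\big[\phi(Z)\min\{\phi(Z),M\}\big],$$
and the right side tends to $-R$ as $M\to\infty$ and $\nu\to0$.

Both $\langle h,v\rangle$ and $\langle h,\zeta\rangle$ concentrate at zero, because $h$ is uniform and independent of $\zeta$. For any $\omega'>0$, large $M$ and small $\nu$ therefore give, with probability $1-Ce^{-cm}$,
$$|y|\le\sqrt{1+R^2}+\omega',\qquad \sqrt2\,|\mathbf 1_S\odot\phi(\xi)|\le\sqrt\theta+\omega',\qquad \sqrt2\langle\zeta,y\rangle\le-R+\omega'.$$
For small $\omega'$, (5) is strictly below the claimed bound. ∎

**Lemma A.2.** *There is an absolute constant $p_0\in(0,1/4]$ with the following property. Let $\eta,\beta\in(0,1)$ and $A=4(1+8/\eta)$. There are $\nu,\tau\in(0,1)$, depending only on $\eta,\beta$, such that for every $\delta\in(0,1]$, each move below is available with probability $1-Ce^{-cm}$ under its hypothesis. "Available" means that for some rational $g\in(0,\delta)^m$, the vector $z=W(h+g\odot u)$ has no zero coordinate and satisfies the conclusion.*

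- ***Shrink.*** *If $|h|\le2|u|$, then $p(z)\ge p_0$ and $|\phi(z)|<(1-\delta/25)|h|$.*
- ***Open.*** *If $|h|\le\tau\delta|u|$, then $p(z)\ge1-\eta$ and $|\phi(z)|<A|h|$.*
- ***Reset.*** *If $|h|\le\tau\delta|u|$, then $p(z)\ge p_0$ and $|\phi(z)|<\beta|h|$.*

*Proof.* Each conclusion is an open condition on $g$. Almost surely, each coordinate of $z$ is a nonconstant affine function of $g$. It therefore suffices to find $g\in[0,\delta]^m$ satisfying the conclusion, and then perturb it.

*Shrink.* Take $g(j)=\frac{\delta}{4|u|}\mathbb 1\{h(j)<0\}$, which is at most $\delta/2$. Then $|g\odot u|\le\delta/4$. Since $\frac{3}{4\sqrt{2\pi}}>0.29$, regularity and concentration on the sphere give $\langle h,g\odot u\rangle\le-0.29\,\delta/4$. Hence
$$|h+g\odot u|^2\le1-0.145\,\delta+\delta^2/16\le1-0.0825\,\delta,$$
so $3/4\le|h+g\odot u|\le1-0.041\,\delta$. This vector is independent of $W$, and (F2) gives the conclusion.

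*Open.* Apply Lemma A.1 to $-W$ with $\theta=1-\eta/2$, $\mu=1$, $R=8/\eta$ and $\omega=\eta/2$. Here
$$\sqrt{\theta(1+R^2)}+1-R\le(1-\eta/4)(1+R)+1-R\le0 .$$
Thus $|\mathbf 1_S\odot\phi(\mathbf 1-z)|\le\eta/2$. At most $\eta^2m/4$ indices in $S$ have $z(j)\le0$, so $p(z)\ge1-\eta$. Also $|\phi(z)|\le3(1+R)<A$.

*Reset.* We first fix $p_0$. Let $d=\lfloor2p_0m\rfloor$, and consider the $\binom md$ subspaces spanned by $h$ and $d$ coordinate vectors. If $p_0$ is a small enough absolute constant, (F4) and a union bound show that, with probability $1-Ce^{-cm}$,
$$p(W(h+v))\ge1/4\quad\text{for all }v\text{ with at most }2p_0m\text{ nonzero coordinates}.\tag{6}$$
Here $h+v\ne0$ because $h$ almost surely has no zero coordinate.

Apply Lemma A.1 with $\theta=1$, $\mu=0$, $R=2/\beta$ and $\omega=\beta/4$. Since $\sqrt{1+R^2}-R\le1/(2R)$, it gives $v^*$ with $0\le v^*\le\delta u$, $|v^*|\le R$ and $|\phi(W(h+v^*))|\le\beta/2$. Put
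$$r=\phi(W(h+v^*))+\tfrac\beta4\mathbf 1,\qquad P=\Big\{v:\ 0\le v\le\delta u,\quad W(h+v)\le r,\quad \sum_jv(j)\le Rm\Big\}.$$
The polytope $P$ is bounded and contains $v^*$. Let $v$ be a vertex of $P$, and let $z=W(h+v)$. Then $|\phi(z)|\le|r|<\beta$.

At least $m$ constraints are tight at $v$. By regularity and the last constraint, the number of indices with $v(j)=\delta u(j)$ is at most $(\nu+R\tau/\nu)m$. Choosing $\nu$ and then $\tau$ small makes this at most $p_0m/2$. Every tight constraint $z(j)=r(j)$ gives an active neuron, since $r>0$.

Suppose $p(z)<p_0$. Then at least $m-\frac32p_0m-1$ of the constraints $v(j)\ge0$ are tight. For large $m$, the vector $v$ has at most $2p_0m$ nonzero coordinates, which contradicts (6). ∎

We now prove the theorem.

**Step 1: parameters.** Let $\lambda=2-\varepsilon/2$ and $\eta=\varepsilon/8$. Since $2-2\eta>\lambda$, there is an integer $K\ge1$ with
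$$2p_0(2-2\eta)^K\ge\lambda^{K+1}.$$
Set $\beta=\frac12(2A)^{-K}$, and take $\nu,\tau$ from Lemma A.2. All of these depend only on $\varepsilon$. Choose $\rho>0$ so small that
$$2l\rho\le\delta/50,\qquad e^{-6l\rho}\lambda\ge2-\varepsilon,\qquad e^{2l\rho(3(N-n)+2)}<2.\tag{7}$$

**Step 2: the gates.** Put $t_i=|h_i|/|u_i|$, and set $g_i=0$ for $i\ge n$. For $i=n-1,\dots,1$, perform a move with $(u,h,W)=(u_i,h_i,W_1^{b_i})$. Use Shrink until $t_i\le\tau\delta$ for the first time. From then on, repeat a cycle of one Reset followed by $K$ Opens. Always take the first suitable rational gate in a fixed enumeration, and take zero if there is none.

All layers other than the first layers of $b_1,\dots,b_{n-1}$ are free. Given the preceding layers and $|h_i|$, the vector $h_i$ is uniform on its sphere, the type of move is determined, and $W_1^{b_i}$ is independent. We may therefore apply (F2) and Lemma A.2 successively. Outside an event of probability $CNe^{-cm}$, all free layers and all first matrices of blocks satisfy (F2), all $u_i$ with $i\ge1$ are $\nu$-regular, and every move whose hypothesis holds is available.

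We check the hypotheses. By (7), $t_i<2$ for $i\ge n-1$. For $i<n$, writing $z_i=W_1^{b_i}y_i$, we have
$$t_{i-1}\le e^{2l\rho}\,\frac{|\phi(z_i)|}{|h_i|}\,t_i .$$
Thus Shrink multiplies $t_i$ by at most $e^{-\delta/50}$, and it is used at most
$$n_1=\big\lceil50\,\delta^{-1}\log(2/(\tau\delta))\big\rceil$$
times. Reset multiplies $t_i$ by at most $2\beta=(2A)^{-K}$, and Open by at most $2A$. So $t_i\le\tau\delta$ throughout the cycles. All hypotheses hold, and $|h_i|<2|u_i|$ for every $i$.

A complete cycle contributes at least $\lambda^{K+1}$ to the product of the numbers $2p(z_i)$. The last, incomplete cycle has at most $K$ levels and contributes at least $2p_0$. Therefore
$$\Gamma:=\prod_{i<n}2p(z_i)\ge(2p_0)^{n_1+1}\lambda^{\,n-1-n_1-K}.\tag{8}$$

**Step 3: the backward pass.** We use Gaussian conditioning, as in [16]. Let $\mathcal F$ be generated by the first matrix of every block and by the input and output vectors of every matrix. The gates and masks are $\mathcal F$-measurable.

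Let $W$ be any matrix that is not first in its block. Let $v$ be its input, and let $P_v$ be the projection onto $v^\perp$. The vector $v$ is independent of $W$, and the rest of the construction uses $W$ only through $Wv$. Conditionally on $\mathcal F$, the matrices $WP_v$ are therefore independent, each distributed as $\widetilde WP_v$ for a fresh copy $\widetilde W$ of $W$.

Suppose that $W$ has variance $s/m$, and that a matrix $T$ and vectors $w,w'$ are determined by $\mathcal F$ and the other weight matrices. Assume $\|T\|_{\rm op}\le3$ and $\|T\|_F^2\ge p_0m$. Conditionally, $w'+TW^{\mathsf T}w$ is a constant vector plus $\sqrt{s/m}\,\|w\|_2\,TP_v\xi$, with $\xi$ standard Gaussian. For any constant vector $w''$, the function $\|w''+TP_v\xi\|_2$ is $3$-Lipschitz in $\xi$ and has second moment at least $\|T\|_F^2-9$. By (F1), with probability $1-Ce^{-cm}$,
$$\|w'+TW^{\mathsf T}w\|_2^2\ge e^{-\rho}\,\frac sm\,\|T\|_F^2\,\|w\|_2^2.\tag{9}$$

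Consider a block $b$ with Jacobian $B$. Apply (9) to $W_l,\dots,W_3$ with $T=D_{l-1},\dots,D_2$ and $w'=0$. Then apply it to $W_2$ with $T=W_1^{\mathsf T}D_1$. The row-norm bound in (F2) gives $\|W_1^{\mathsf T}D_1\|_F^2\ge2e^{-\rho}\operatorname{tr}D_1$, however $D_1$ depends on $W_1$. We obtain
$$\|w'+B^{\mathsf T}w\|_2^2\ge e^{-l\rho}\,\pi(b)\,\|w\|_2^2,\tag{10}$$
provided $w,w'$ are determined by $\mathcal F$ and the other blocks.

For an $\mathcal F$-measurable vector $w_0$, backpropagation computes
$$w_i=B_i^{\mathsf T}w_{i-1},\qquad v_N=G_Nw_N+F^{\mathsf T}w_N,\qquad v_i=G_iw_i+A_{i+1}^{\mathsf T}v_{i+1},\qquad J^{\mathsf T}w_0=A_1^{\mathsf T}v_1 .$$
Each block is used once, so (10) applies at every step. Free ReLU layers have $2p\ge e^{-\rho}$. Hence
$$\min\big\{\|w_N\|_2^2,\ \|J^{\mathsf T}w_0\|_2^2\big\}\ge e^{-2l\rho(2N+1)}\,\Gamma\,\|w_0\|_2^2.\tag{11}$$

Apply (11) to the $m$ coordinate vectors and to $w_0=h_0-\xi_0$. The factor $m+1$ in the union bound is absorbed by changing $C$ and $c$. The coordinate vectors give $\mathcal R\ge e^{-2l\rho(2N+1)}\Gamma$.

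For the last choice, $\nabla_{W_1^{b_N}}\ell=2\,w\,y_N^{\mathsf T}$ for a vector $w$ with $(W_1^{b_N})^{\mathsf T}w=w_N$. Thus $\|w\|_2\ge\|w_N\|_2/3$. Since $g_N=0$, we also have $\|y_N\|_2^2\ge e^{-2l\rho(N+1)}\|x\|_2^2$. Therefore
$$\big\|\nabla_{W_1^{b_N}}\ell\big\|_F^2\ge\tfrac49\,e^{-2l\rho(3N+2)}\,\Gamma\,\ell\,\|x\|_2^2 .$$
By (7) and (8),
$$\tfrac49\,e^{-2l\rho(3N+2)}\,\Gamma\ge\tfrac29\,(2p_0)^{n_1+1}\,2^{-1-n_1-K}\,(2-\varepsilon)^n\ge\Lambda$$
when $C_\varepsilon$ is large enough. This proves both lower bounds. ∎

### A.4 The proof of Theorem 3.3

Draw independent standard Gaussian *probes* $x^1,\dots,x^N$, and write $x^0=x$. A superscript indicates the input at which a feature is evaluated. We use probe $i$ to choose $g_i$ and then discard it, so that the remaining probes behave like the unseen input $x^0$. All limits below are in probability.

The Gram matrix of the inputs tends to the identity. A free linear layer preserves a limiting Gram matrix. A free ReLU layer preserves unit norms and maps a correlation $r\ge0$ to $2\mathbb E\phi(Z)\phi(Z')\ge1/\pi$, where $Z,Z'$ are standard Gaussians with correlation $r$. Thus the Gram matrix of $(u_i^s)_s$, for $i\ge1$, tends to a matrix with unit diagonal and a common off-diagonal entry $r_i\ge1/\pi$.

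We prove the following claim by downward induction on $i$.

> The vectors entering the final matrix that produces $h_i^0,\dots,h_i^i$ have a deterministic limiting Gram matrix, independent of $x$, with unit diagonal and a common off-diagonal entry $q_i\ge1/4$.

The vectors $h_i^s$ then have the same limiting Gram matrix. The claim holds for $i=N$.

**The gate.** Assume the claim at level $i\ge1$, and drop the subscript $i$. Let $W=W_1^{b_i}$ and $w=W^{\mathsf T}\mathbf 1/\sqrt2$. The vector $w$ is standard Gaussian and independent of all $u^s,h^s$. Put $\gamma=\kappa_i/30$. For a deterministic angle $\theta\in(0,\pi/2]$, chosen below, define
$$g(j)=\gamma\cdot\mathbb 1\Big\{u^i(j)\,\big(w(j)\sin\theta-h^i(j)\cos\theta\big)>0\Big\}.$$
This gate is admissible and does not use $x^0$.

The coordinate tuples $(u^s(j))_{s\le i}$, $(h^s(j))_{s\le i}$ and $w(j)$ can be written as $\Sigma_u^{1/2}Z_j$, $\Sigma_h^{1/2}Z_j'$ and $Z_j''$. Here $Z_j,Z_j',Z_j''$ are independent standard Gaussians, and the random matrices $\Sigma_u,\Sigma_h$ converge to the limits above. The joint empirical law therefore converges, with second moments, to that of three independent Gaussian families. Averages of almost everywhere continuous functions of quadratic growth converge accordingly.

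Use $\mathbb 1\{ab>0\}=(1+\operatorname{sgn}a\operatorname{sgn}b)/2$ for $ab\ne0$, and $\mathbb E[Z\operatorname{sgn}Z']=\sqrt{2/\pi}\,\mathbb E ZZ'$ for jointly Gaussian $Z,Z'$ with mean zero and variance one. For $s<i$ and $y^s=h^s+g\odot u^s$, these give
$$\langle w,y^s\rangle\to\mu:=\frac{\gamma r\sin\theta}{\pi},\qquad |y^s|^2\to V:=1-\frac{2\gamma rq\cos\theta}{\pi}+\frac{\gamma^2}{2}.$$
We have $V\ge(1-\gamma)^2$. The inner products of distinct $y^s$ have a common limit, which is at least $q-2\gamma-\gamma^2>0$.

Conditionally on $w$ and the $y^s$, the vectors $Wy^s$ are jointly distributed as
$$\sqrt2\,\langle w,y^s\rangle\mathbf 1+\big(I-\tfrac1m\mathbf 1\mathbf 1^{\mathsf T}\big)\widetilde Wy^s,$$
where $\widetilde W$ is a fresh copy of $W$. Their coordinates thus have limiting law $\sqrt2(\mu+\sqrt VZ)$, and
$$|\phi(Wy^s)|^2\to Q(\theta):=2\,\mathbb E\,\phi(\mu+\sqrt VZ)^2 .$$

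**The angle.** We have $Q\ge V$, so $Q(\pi/2)>1$. On the other hand,
$$\sqrt Q\le\sqrt V+\sqrt2\,\mu\le1-\frac{\gamma r}{\pi}\big(q\cos\theta-\sqrt2\sin\theta\big)+\frac{\gamma^2}{4}.$$
When $\sin\theta=1/10$, the expression in parentheses exceeds $1/10$. Since $r\ge1/\pi$ and $\gamma\le1/30$, this gives $\sqrt Q\le1-\gamma/100+\gamma^2/4<1$. By continuity there is an angle with $\sin\theta\ge1/10$ and $Q(\theta)=1$. We fix such an angle. Then $V\le1$ and $\mu\ge\kappa_i/3000$.

The vectors $\phi(Wy^s)$, $s<i$, now have limiting norm one. Increasing functions of nonnegatively correlated Gaussians are nonnegatively correlated. Their common limiting inner product is therefore at least
$$2\big(\mathbb E\,\phi(\sqrt VZ)\big)^2=V/\pi\ge1/4.$$
The remaining layers of $b_i$ are free, so the claim holds at level $i-1$.

**The gain.** The induction gives all the norm assertions. With $\Phi$ the standard normal distribution function, it also gives, at the input $x^0$,
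$$\pi(b_i)\to2\Phi(\mu/\sqrt V)\ge2\Phi(\kappa_i/3000)\ge e^{\kappa_i/6000}.$$
Formula (3) is uniform over gates, so it applies to those just constructed. Its first term proves the theorem with $c=1/6000$. ∎

### A.5 The proof of Theorem 4.1

We follow the set of all features that the gates can reach. For a nonempty compact set $Y\subset\mathbb R^m$, define
$$\mathsf w(Y)=\mathbb E_\xi\sup_{y\in Y}\langle\xi,y\rangle,\qquad \mathsf q(Y)=\min\Big\{1,\ \inf_{y\in Y}|y|^2\Big\},$$
where $\xi$ is standard Gaussian. The key point is that a random layer does not enlarge the Gaussian width $\mathsf w$, even by a constant factor.

**Lemma A.3.** *Let $Y$ be deterministic, with $\sup_Y|y|$ bounded independently of $m$. Let $W$ have independent $\mathcal N(0,2/m)$ entries, and let $Y'$ be either $\phi(WY)$ or $WY/\sqrt2$. The following hold with an absolute constant $C$.*

*(a) $\mathsf w(Y')\le\mathsf w(Y)+o_P(1)$.*

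*(b) If $\mathsf w(Y)\le s$ for a fixed $s>0$, then $\mathsf q(Y')\ge\mathsf q(Y)-C\sqrt s-o_P(1)$.*

*(c) If also $\mathsf q(Y)\ge1/2$, then $\sup_Y2p(Wy)\le1+C\sqrt s+o_P(1)$.*

*Proof.* (a) Write $z=Wy$ and $\phi(t)=(t+|t|)/2$. Take independent uniform signs $\sigma_j,\sigma_j'$. Multiplying row $j$ of $W$ by $\sigma_j\sigma_j'$, and $\xi(j)$ by $\sigma_j'$, preserves the joint law. Hence
$$\mathbb E\,\mathsf w(\phi(WY))=\mathbb E\sup_{y\in Y}\frac1{2m}\sum_j\xi(j)\big(\sigma_jz(j)+\sigma_j'|z(j)|\big).$$
Apply (F5) in the signs $\sigma'$ to replace $|z(j)|$ by $z(j)$. With $d(j)=(\sigma_j+\sigma_j')/2$, the resulting upper bound is
$$\mathbb E\sup_{y\in Y}\langle d\odot\xi,Wy\rangle=\sqrt2\,\mathbb E|d\odot\xi|\cdot\mathsf w(Y)\le\mathsf w(Y),$$
because $\mathbb E\,d(j)^2=1/2$. In the linear case, $\mathbb E\,\mathsf w(Y')=\mathbb E|\xi|\cdot\mathsf w(Y)\le\mathsf w(Y)$. In both cases $\mathsf w(Y')$ is $\mathcal O(m^{-1/2})$-Lipschitz in the standardized entries of $W$, so (F1) proves (a).

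For a $K$-Lipschitz function $\psi$, symmetrization, (F5) and (F1), applied to both $\psi$ and $-\psi$, give
$$\sup_{y\in Y}\Big|\frac1m\sum_j\psi(z(j))-\mathbb E\,\psi(\sqrt2|y|Z)\Big|\le2\sqrt2\,K\,\mathsf w(Y)+o_P(1).\tag{12}$$

(b) Take $M=s^{-1/2}$. Use $\psi(t)=\min\{\phi(t),M\}^2$ in the ReLU case and $\psi(t)=\min\{|t|,M\}^2/2$ in the linear case. Both are $2M$-Lipschitz. The expectation in (12) increases with $|y|$. It is at least $\mathsf q(Y)-C/M$, because $t^2-\min\{t,M\}^2\le t^3/M$ for $t\ge0$. Now apply (12).

(c) Let $\psi$ equal $0$ below $-\sqrt s$, equal $1$ above $0$, and be linear in between. It dominates $\mathbb 1\{t>0\}$, is $s^{-1/2}$-Lipschitz, and has expectation at most $1/2+\sqrt s$ in (12). ∎

We may assume $N>k$, since otherwise Proposition 3.1(a) applies. Let $H_i$ and $Y_i$ be the sets of values of $h_i$ and $y_i$ over all admissible gates. The set entering any decoder layer is independent of that layer's matrix. By (F2), its radius is bounded by a constant depending on $N$ and $l$, with probability tending to one. We can therefore apply Lemma A.3 conditionally, one layer at a time.

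The set $H_N$ is a single point, so $\mathsf w(H_N)=0$ and $\mathsf q(H_N)=1-o_P(1)$. Since $|u_i|=1+o_P(1)$, adding a skip gives
$$\mathsf w(Y_i)\le\mathsf w(H_i)+\kappa_i+o_P(1),\qquad \mathsf q(Y_i)\ge\mathsf q(H_i)-2\kappa_i-o_P(1).$$
By (a), every set inside the block $b_i$ has width at most $s_i+o_P(1)$, hence at most $2s_i$ with probability tending to one.

Since $\kappa_j\le\sqrt{s_j}$, part (b) shows that all sets inside blocks with $i>k$ satisfy
$$\mathsf q\ge1-Cl\sum_{j>k}\sqrt{s_j}-o_P(1).$$
For small $c_0$, this exceeds $1/2$ with probability tending to one. Part (c) then gives, uniformly over admissible gates and $k<j\le N$,
$$\prod_{k<i\le j}\pi(b_i)\le\exp\Big(Cl\sum_{i>k}\sqrt{s_i}\Big)+o_P(1)\le2+o_P(1).$$
For $i\le k$ we use $\pi(b_i)\le2^{l-1}$. Substituting in (3),
$$\mathcal R^*\le\sum_{j\le k}2^{(l-1)j}+2\cdot2^{(l-1)k}\Big(1+\sum_{j>k}\kappa_j^2\Big)+o_P(1)\le6\cdot2^{(l-1)k}+o_P(1).\qquad∎$$

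### A.6 The proof of Corollary 4.2

For $L\ge1$,
$$\sum_{i>k}\sqrt{s_i}=\frac{\kappa^{k/2}}{\sqrt{1-\kappa}\,(1-\sqrt\kappa)}\le CL^{3/2}e^{-k/(2L)} .$$
Theorem 4.1 therefore applies with $k=3L\log L+\mathcal O_l(L)$, which gives the upper bound.

For the lower bound, choose $a\in(0,1)$ and $\varepsilon'\in(0,1)$ with $a\log_2(2-\varepsilon')>1-\varepsilon$. Put $n=\lfloor aL\log L\rfloor\le N$ and $\delta=L^{-a}$. Then $\kappa_i\ge\delta$ for all $i\le n$. Theorem 3.2 gives, with probability tending to one,
$$\log_2\mathcal R^*\ge n\log_2(2-\varepsilon')-C_{\varepsilon'}L^a\log(2L^a).$$
Since $a<1$, the right side is at least $(1-\varepsilon)L\log L$ for large $L$. ∎
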